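# Optimal Rates for Federated Composite Optimization in General Bregman Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Composite Optimization (FCO) minimizes an average of smooth client losses plus a shared non-smooth regularizer, using $M$ clients, $R$ rounds and $K$ local steps per round. Under bounded heterogeneity, Yuan, Zaheer and Reddi proved that Federated Dual Averaging (FedDualAvg) converges when the global loss is quadratic and the norm is induced by its Hessian. We first remove both restrictions and sharpen their bound. We then propose *Federated Trajectory Averaging* (FedTrajAvg), an accelerated method whose server averages over local steps as well as over clients. The better of FedTrajAvg and an accelerated mini-batch method improves the optimization term from $1/(KR)$ to $1/(KR)^2$ and the communication overhead from $R^{-2/3}$ to at most $R^{-1}$. This holds for every norm and distance-generating function. Finally, we show that the resulting rate is minimax optimal over these geometries. It is tight up to absolute constants when heterogeneity dominates the per-round noise, and up to a factor $\log^2M$ in general.

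## 1 Introduction

In Federated Learning (FL), clients hold different data and can communicate only rarely. Many FL tasks also call for sparsity, low rank or hard constraints. Yuan, Zaheer and Reddi (2021), henceforth YZR, formalized such tasks as

$$\min_{w\in\mathbb R^d}\ \Phi(w):=F(w)+\psi(w):=\frac1M\sum_{m=1}^MF_m(w)+\psi(w).\tag{FCO}$$

Here each $F_m$ is convex and $L$-smooth, and $\psi$ is convex but may be non-smooth or infinite. The geometry is given by a norm and a distance-generating function $h$.

Let $\sigma^2$ bound the gradient variance, let $\zeta$ bound the heterogeneity, and let $B$ bound the Bregman divergence $D_h(w^\star,w_0)$. Write

$$\nu:=\sqrt{\sigma^2/K+\zeta^2}.$$

The main theorem of YZR (their Section 4.2) bounds the error of FedDualAvg by a constant times

$$\frac{LB}{KR}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{L^{1/3}B^{2/3}\nu^{2/3}}{R^{2/3}}.\tag{1}$$

It requires $F$ to be quadratic and the norm to be induced by $\nabla^2F$. For other losses, their bound has a uniform gradient bound in place of $\nu$, so it does not benefit from similar clients. The restriction comes from a stability lemma for dual averaging, which keeps the clients' dual states close together.

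In this paper we avoid the need for such a lemma. When the clients disagree, averaging their dual states *lowers* the potential function by a quadratic in the disagreement. Heterogeneity *raises* the potential by an amount that is only linear in the disagreement. The net increase is therefore bounded, however far apart the clients move. This observation also allows acceleration, and it leads to the rate

$$\mathcal R:=\frac{LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\min\left\{\frac{LB}{R^2},\ \frac{\nu\sqrt B}{\sqrt R}\right\}.\tag{2}$$

**Contributions.**

- We show that FedDualAvg attains a bound at least as strong as (1) for all smooth convex losses and all norms (Section 4.1). Its iterates are unchanged. For large learning rates we report a different average of them.
- We propose FedTrajAvg (Section 3.2). The better of it and an accelerated mini-batch method has error $\mathcal O(\mathcal R)$, which improves both non-statistical terms of (1) (Section 4.2).
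- We prove a lower bound for all randomized algorithms with unlimited message size (Section 4.3). For $M\ge2$, the minimax error is $\Theta(\mathcal R)$ when $\sigma\le\sqrt K\zeta$. With a result of Woodworth et al. (2021), it is $\Omega(\mathcal R/\log^2M)$ in every regime.

**Notations.** Throughout, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is any norm, with dual $\|\cdot\|_*$. We put $\mathcal W=\operatorname{dom}\psi$, $\Phi^\star=\Phi(w^\star)$ and $\Phi_m=F_m+\psi$. The convex conjugate of $g$ is $g^*$. The symbols $\lesssim,\mathcal O,\Omega,\Theta$ hide only absolute constants.

### 1.1 Additional Related Work

**Federated Composite Optimization.** The closest follow-up to YZR is Bao et al. (2022), who treat non-quadratic, strongly convex losses on a Euclidean ball. Their overhead involves $\zeta$ plus the smoothness constant times the radius, so it persists for identical clients. Bai and Bullins (2023) study composite saddle problems with bounded gradients. Tran-Dinh et al. (2021), Zhang et al. (2023) and Dai et al. (2026) use Euclidean splitting or drift correction and need no heterogeneity bound. The last of these obtains $\mathcal O(1/R)$ for deterministic convex problems. To our knowledge, the strongest earlier guarantees for general $h$ are those of YZR and the accelerated mini-batch rate $LB/R^2+\sigma\sqrt{B/(MKR)}$ (Xiao, 2010; Lan, 2012).

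**Smooth Federated Optimization.** For unconstrained Euclidean problems, (1) is the Local SGD bound of Woodworth et al. (2020). See also Glasgow et al. (2022), and Patel et al. (2026) for second-order heterogeneity. Yuan and Ma (2020) accelerate Local SGD for identical clients. Woodworth et al. (2021) establish the Euclidean case $\zeta=0$ of (2), up to $\log^2M$. Patel et al. (2024) show that accelerated mini-batching is optimal among zero-respecting methods if heterogeneity is bounded only at the optimum.

**Communication Complexity.** For Lipschitz losses in Euclidean geometry, $\mathcal O(1/\varepsilon)$ rounds suffice given enough local work (Scaman et al., 2018; Lan et al., 2020; Palenzuela et al., 2025). Our lower bound shows that no such guarantee holds for general $h$ in terms of $B$ and the Lipschitz constant alone. Non-Euclidean lower bounds for a single objective were studied by Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2019).

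## 2 Preliminaries

### 2.1 Dual Averaging and Its Acceleration

For $A\ge0$, let $h_A$ equal $h+A\psi$ on $\mathcal W$ and $+\infty$ elsewhere. A dual state $z$ is mapped to the primal point

$$P_A(z):=\nabla h_A^*(z)=\arg\min_{w\in\mathcal W}\{h(w)+A\psi(w)-\langle z,w\rangle\}.$$

**Dual Averaging.** A step of weight $a$ queries a stochastic gradient $g$ at $P_A(z)$ and replaces $(A,z)$ by $(A+a,z-ag)$ (Nesterov, 2009; Xiao, 2010).

**Accelerated Dual Averaging.** The accelerated method (Tseng, 2008; Xiao, 2010) has state $s=(A,x,z)$. A step of weight $a$ queries $g$ at the point $y$ below and returns $s^+=(A^+,x^+,z^+)$:

$$A^+=A+a,\qquad y=\frac{Ax+aP_A(z)}{A^+},\qquad z^+=z-ag,\qquad x^+=\frac{Ax+aP_{A^+}(z^+)}{A^+}.\tag{3}$$

The *accelerated mini-batch* method starts from $(0,w_0,\nabla h(w_0))$ and takes one such step per round. Its gradient $g$ is the mean of all $MK$ gradients queried at $y$.

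### 2.2 Federated Dual Averaging

As in the main theorem of YZR, we consider FedDualAvg with server learning rate $1$ and client learning rate $\eta$. It starts from $z_0=\nabla h(w_0)$. In round $r=0,\dots,R-1$, it sets $z^m_{r,0}=z_r$ and computes

$$w^m_{r,k}=P_{\eta(rK+k)}(z^m_{r,k}),\qquad z^m_{r,k+1}=z^m_{r,k}-\eta g^m_{r,k},\qquad z_{r+1}=\frac1M\sum_mz^m_{r,K}.$$

Here $g^m_{r,k}$ is client $m$'s stochastic gradient at $w^m_{r,k}$, for $0\le k<K$. The first formula also defines $w^m_{r,K}$.

## 3 Proposed Algorithm for FCO

### 3.1 Limitation of Endpoint Averaging

A natural attempt at acceleration is to run (3) on each client and average the final states. The cost of heterogeneity, however, depends on the disagreement *throughout* the round. The gain from averaging reflects only the disagreement at its *end*.

For FedDualAvg we can relate the two, because a client moves far within a round only if its iterates are suboptimal (Lemma B.3). We have no such estimate for accelerated iterates, which may oscillate. This motivates a different server step.

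### 3.2 Federated Trajectory Averaging (FedTrajAvg)

In FedTrajAvg the server averages all $MK$ states visited during the round, including their weights $A$. The gain from averaging then reflects the disagreement at every local step. One can view this as a derandomized form of communicating at a random time, a device used in ProxSkip (Mishchenko et al., 2022).

**Algorithm 1: FedTrajAvg$(w_0,\eta)$**

1. Set $s_0=(A_0,x_0,z_0)=(0,w_0,\nabla h(w_0))$.
2. For $r=0,\dots,R-1$:
   - *Client update.* Each client $m$ sets $s^m_{r,0}=s_r$. For $k=1,\dots,K$, it applies (3) to $s^m_{r,k-1}$ with its own oracle and weight $a_{r,k}=\eta(rK+k)$. The result is $s^m_{r,k}=(A_{r,k},x^m_{r,k},z^m_{r,k})$.
   - *Server update.* The state $s_{r+1}$ is given by
   $$A_{r+1}=\frac1K\sum_{k=1}^KA_{r,k},\qquad x_{r+1}=\sum_{m=1}^M\sum_{k=1}^K\frac{A_{r,k}\,x^m_{r,k}}{MKA_{r+1}},\qquad z_{r+1}=\frac1{MK}\sum_{m=1}^M\sum_{k=1}^Kz^m_{r,k}.$$
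3. Return $x_R$.

The weights are deterministic. Each client uploads two running sums per round and keeps no state between rounds. Each local step costs one gradient and one proximal evaluation, as in FedDualAvg.

## 4 Theoretical Results

All results use full participation and the following assumption.

**Assumption 1.**

- (a) $\psi$ is proper, closed and convex, $\mathcal W$ is closed, and $\Phi$ has a minimizer $w^\star$.
- (b) $h$ is a Legendre function that is finite and $1$-strongly convex with respect to $\|\cdot\|$ on $\mathcal W$. Also $w_0\in\mathcal W\cap\operatorname{int}\operatorname{dom}h$ and $D_h(w^\star,w_0)\le B$.
- (c) Each $F_m$ is convex and differentiable on $\mathcal W$, where $\|\nabla F_m(u)-\nabla F_m(w)\|_*\le L\|u-w\|$.
- (d) A query by client $m$ at $w\in\mathcal W$ uses a fresh independent sample. It returns $g$ with $\mathbb Eg=\nabla F_m(w)$ and $\mathbb E\|g-\nabla F_m(w)\|_*^2\le\sigma^2$.
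- (e) $\|\nabla F_m(w)-\nabla F(w)\|_*\le\zeta$ for all $m$ and all $w\in\mathcal W$.

**Remark.** These are the blanket assumption and the heterogeneity bound of YZR, except that individual sample losses need not be convex or smooth. YZR state smoothness as a quadratic upper bound. For convex losses this is equivalent to (c) after restricting to the affine hull of $\mathcal W$, and only Lemma B.4 uses the Lipschitz form.

### 4.1 FedDualAvg Beyond Quadratic Losses

Let $\hat w_{r,k}=P_{\eta(rK+k)}\big(\frac1M\sum_mz^m_{r,k}\big)$, and define

$$\hat w=\frac1{KR}\sum_{r=0}^{R-1}\sum_{k=1}^K\hat w_{r,k},\qquad \bar w=\frac1{MKR}\sum_{r=0}^{R-1}\sum_{k=1}^K\sum_{m=1}^Mw^m_{r,k}.$$

The first is the output analyzed by YZR. We take $w_{\rm out}=\hat w$ if $\eta LK\le\frac12$, and $w_{\rm out}=\bar w$ otherwise.

**Theorem 4.1** (Simplified from Theorem B.1). *Under Assumption 1, FedDualAvg with a suitable $\eta\le1/L$ satisfies*

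$$\mathbb E\Phi(w_{\rm out})-\Phi^\star\lesssim\frac{LB}{KR}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\min\left\{\frac{L^{1/3}B^{2/3}\nu^{2/3}}{R^{2/3}},\ \frac{\nu\sqrt B}{\sqrt R}\right\}.$$

**Remark.** The first branch of the minimum extends (1) to general losses and norms. The second branch does not involve $L$, and it is smaller when $R<L^2B/\nu^2$. We make no claim about $\hat w$ when $\eta LK>\frac12$.

### 4.2 FedTrajAvg: Acceleration of Local Steps

**Theorem 4.2** (Simplified from Theorem C.1). *Under Assumption 1, FedTrajAvg with a suitable $\eta$ satisfies*

$$\mathbb E\Phi(x_R)-\Phi^\star\lesssim\frac{LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{KR}}+\frac{\zeta\sqrt B}{\sqrt R}.$$

*Moreover, running FedTrajAvg if $\nu\sqrt{B/R}\le LB/R^2$, and accelerated mini-batch otherwise, gives expected error at most $36\mathcal R$.*

**Remark.** Since $\min\{a,b\}\le a^{1/3}b^{2/3}$,

$$\mathcal R\le\frac{LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{L^{1/3}B^{2/3}\nu^{2/3}}{R}.$$

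Relative to (1), the first term is smaller by a factor $KR$ and the last by a factor $R^{1/3}$. For example, take $L=B=1$, $\sigma=0$, $K=R$ and $\zeta=R^{-7/2}$. Both (1) and the accelerated mini-batch bound are then of order $R^{-2}$, while $\mathcal R=2R^{-4}$.

### 4.3 Lower Bound: Optimality over Bregman Geometries

We consider algorithms that know the norm, $h$, $\psi$, $w_0$ and all parameters. In each of $R$ rounds, each client makes $K$ queries in $\mathcal W$. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and that client's earlier answers. The output may depend on the seed and all answers.

Let $\mathcal E^\star$ be the minimax expected error of such algorithms. The worst case is taken over all dimensions, geometries and instances satisfying Assumption 1.

**Theorem 4.3** (Simplified from Theorem D.1). *For $M\ge2$,*

$$\mathcal E^\star\gtrsim\frac{LB}{K^2R^2}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\min\left\{\frac{LB}{R^2},\ \frac{\zeta\sqrt B}{\sqrt R}\right\}.$$

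*The hard instances also satisfy the blanket assumption of YZR, with convex and smooth sample losses.*

The first two terms are classical. The third is the new one.

**Corollary 4.4.** *For $M\ge2$, we have $\mathcal R/\log^2M\lesssim\mathcal E^\star\le36\mathcal R$. If $\sigma\le\sqrt K\zeta$, and in particular for exact gradients, then $\mathcal E^\star=\Theta(\mathcal R)$.*

*Proof.* The upper bound is Theorem 4.2. If $\sigma\le\sqrt K\zeta$, then $\nu\le\sqrt2\zeta$ and Theorem 4.3 matches it.

For the general case we use Theorem 1 of Woodworth et al. (2021). It concerns $M\ge2$ identical clients in sufficiently high dimension, with $\psi=0$, $h=\frac12\|\cdot\|_2^2$ and an oracle as in (d). It shows that every randomized algorithm has worst-case error

$$\gtrsim\min\left\{\frac{LB}{R^2\log^2M},\ \frac{\sigma\sqrt B}{\sqrt{KR}}\right\}.$$

Combine this with Theorem 4.3 and $\nu\le\sigma/\sqrt K+\zeta$. ∎

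**Remark.** The corollary is a worst-case statement over geometries. A particular geometry, such as the Euclidean one, may admit faster rates. Also, the cited noise bound uses general oracles, so we do not claim it for smooth sample losses.

### 4.4 Proof Sketch and Discussions

We outline the proof of Theorem 4.2. For a loss $G$, define the potential

$$V_G(A,x,z):=A\big[(G+\psi)(x)-(G+\psi)(w^\star)\big]+\tilde D_A(w^\star,z),\tag{4}$$

where $\tilde D_A(u,z):=h_A(u)+h_A^*(z)-\langle z,u\rangle$.

**Step 1: Local Progress.** Up to noise, client $m$ does not increase its own potential $V_{F_m}$. This is the usual sequential analysis, and it involves no comparison between clients.

**Step 2: Averaging Pays for Heterogeneity.** Let $d^m_k$ be the distance between $P_{A_{r,k}}(z^m_{r,k})$ and $P_{A_{r+1}}(z_{r+1})$. Passing from the client potentials to $V_F$ costs at most $\frac\zeta M\sum_{m,k}a_{r,k}d^m_k$. The server update gains at least $\frac1{2MK}\sum_{m,k}(d^m_k)^2$. For any values of the distances, the net cost is at most $\frac12K\zeta^2\sum_ka_{r,k}^2$.

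**Step 3: Choosing $\eta$.** Averaging the weights loses only a constant factor, since $A_R\ge\eta K^2R^2/6$. It remains to telescope and balance two terms.

**Remark.** In a general norm, averaging $M$ independent errors need not reduce their second moment. Randomly signed, distinct basis vectors in $\ell_1$ are an example. We obtain the factor $1/M$ from the Lipschitz continuity of $P_A$ instead (Proposition A.3), so no norm-dependent constant appears.

## 5 Conclusion

The decrease in potential caused by dual averaging is enough to offset heterogeneity. This removes the quadratic assumption from the analysis of FedDualAvg. With trajectory averaging, it also gives the optimal dependence on heterogeneity over Bregman geometries. We do not resolve the factor $\log^2M$ in the noise-dominated regime, and we do not treat partial participation.

# Appendices

Appendix A collects the common tools. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3.

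## A Theoretical Background and Technicalities

Let $\delta_m=F_m-F$. By Assumption 1(e),

$$\sum_m\delta_m\equiv0,\qquad|\delta_m(u)-\delta_m(w)|\le\zeta\|u-w\|\quad(u,w\in\mathcal W).\tag{5}$$

The quantity $\tilde D_A$ is the generalized Bregman divergence used by Flammarion and Bach (2017) and YZR. With $w=P_A(z)$, it equals

$$\tilde D_A(u,z)=h_A(u)-h_A(w)-\langle z,u-w\rangle.\tag{6}$$

In particular, $\tilde D_A(P_A(z),z)=0$. Since $P_0(z_0)=w_0$, we also have $\tilde D_0(w^\star,z_0)\le B$.

**Proposition A.1** (Standard). *For $u\in\mathcal W$ and all $z,z'$,*

$$\tilde D_A(u,z)\ge\tfrac12\|u-P_A(z)\|^2,\qquad\|P_A(z)-P_A(z')\|\le\|z-z'\|_*.$$

*Proof.* The function $h_A-\langle z,\cdot\rangle$ is $1$-strongly convex with minimizer $P_A(z)$, which gives the first claim. Adding that claim at $(P_A(z'),z)$ and at $(P_A(z),z')$ gives $\|P_A(z)-P_A(z')\|^2\le\langle z-z',P_A(z)-P_A(z')\rangle$. The second claim follows. ∎

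It follows by induction that all iterates below are square integrable. Hence $h_A(P_A(z))=\langle z,P_A(z)\rangle-h_A^*(z)$ is integrable. Since $h$ and $\psi$ have affine minorants, all expectations below are finite.

The next proposition is the Bregman bias–variance identity (see Banerjee et al., 2005), applied jointly in $(A,z)$.

**Proposition A.2** (Gain from averaging). *Let $(A,z)=\frac1n\sum_{i=1}^n(A_i,z_i)$ with all $A_i\ge0$. For every $u\in\mathcal W$,*

$$\tilde D_A(u,z)\le\frac1n\sum_i\Big[\tilde D_{A_i}(u,z_i)-\tfrac12\|P_{A_i}(z_i)-P_A(z)\|^2\Big].$$

*Proof.* The expression $h_A(u)-\langle z,u\rangle$ is affine in $(A,z)$. Therefore

$$\frac1n\sum_i\tilde D_{A_i}(u,z_i)-\tilde D_A(u,z)=\frac1n\sum_ih^*_{A_i}(z_i)-h_A^*(z),$$

which does not depend on $u$. Evaluate the left side at $u=P_A(z)$ and apply Proposition A.1. ∎

The remaining two propositions will be applied conditionally on the past.

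**Proposition A.3** (One dual step). *Fix $A\ge0$, $a>0$, vectors $z,\bar g$, and $u\in\mathcal W$. Let $e_1,\dots,e_n$ be independent and centered, with $\mathbb E\|e_i\|_*^2\le\sigma^2$. Put $g=\bar g+\frac1n\sum_ie_i$, $z^+=z-ag$, $w=P_A(z)$ and $w^+=P_{A+a}(z^+)$. Then*

$$\mathbb E\Big[\tilde D_{A+a}(u,z^+)+\tfrac12\|w^+-w\|^2+a\big(\langle\bar g,w^+-u\rangle+\psi(w^+)-\psi(u)\big)\Big]\le\tilde D_A(u,z)+\frac{a^2\sigma^2}n.$$

*Proof.* Expanding (6) gives the one-step identity of YZR,

$$\tilde D_{A+a}(u,z^+)+\tilde D_A(w^+,z)+a\big(\langle g,w^+-u\rangle+\psi(w^+)-\psi(u)\big)=\tilde D_A(u,z).$$

By Proposition A.1, it remains to show that $\mathbb E\langle e_i,u-w^+\rangle\le a\sigma^2/n$ for each $i$.

We use a leave-one-out argument in the style of Bousquet and Elisseeff (2002). The point $w^{(i)}=P_{A+a}(z^++\frac ane_i)$ is independent of $e_i$, and $\|w^{(i)}-w^+\|\le\frac an\|e_i\|_*$. Hence

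$$\mathbb E\langle e_i,u-w^+\rangle=\mathbb E\langle e_i,w^{(i)}-w^+\rangle\le a\sigma^2/n.\qquad∎$$

**Proposition A.4** (Martingale perturbations). *For fixed $A,z$ and square-integrable martingale differences $e_1,\dots,e_n$,*

$$\mathbb E\Big\|P_A\Big(z+\sum_ie_i\Big)-P_A(z)\Big\|^2\le\sum_i\mathbb E\|e_i\|_*^2.$$

*Proof.* We use a smooth potential, as in Juditsky and Nemirovski (2008). The function $\phi=\tilde D_A(P_A(z),\cdot)$ vanishes at $z$, and its gradient $P_A(\cdot)-P_A(z)$ is $1$-Lipschitz. Thus $\phi(z'+e)\le\phi(z')+\langle\nabla\phi(z'),e\rangle+\frac12\|e\|_*^2$. Adding one increment at a time gives $\mathbb E\phi(z+\sum_ie_i)\le\frac12\sum_i\mathbb E\|e_i\|_*^2$. Proposition A.1 finishes the proof. ∎

## B Proof of Theorem 4.1: Convergence of FedDualAvg for General Losses

### B.1 Main Theorem and Lemmas

**Theorem B.1** (Detailed version of Theorem 4.1). *Under Assumption 1, for every $0<\eta\le1/L$,*

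$$\mathbb E\Phi(w_{\rm out})-\Phi^\star\le\frac{2B}{\eta KR}+\frac{\eta\sigma^2}M+32\min\{1,\eta LK\}\,\eta K\nu^2.$$

*Let $Q=\min\{\nu\sqrt{B/R},\,(LB^2\nu^2/R^2)^{1/3}\}$ and $\eta=\min\big\{\frac1L,\frac{\sqrt{MB}}{\sigma\sqrt{KR}},\frac B{KRQ}\big\}$, with the convention $1/0=\infty$. Then the right side is at most*

$$\frac{2LB}{KR}+\frac{3\sigma\sqrt B}{\sqrt{MKR}}+34Q.$$

Write $\tilde D_{r,k}=\tilde D_{\eta(rK+k)}$ and $U_r=\mathbb E\tilde D_{r,0}(w^\star,z_r)$. Then $U_r\ge0$ and $U_0\le B$. With sums over $m\in[M]$ and $k\in[K]$, define

$$E_r=\frac\eta M\sum_{m,k}\mathbb E\big[\Phi(w^m_{r,k})-\Phi^\star\big],\qquad S_r=\frac1{MK}\sum_{m,k}\mathbb E\|w^m_{r,k}-w^m_{r,K}\|^2.$$

Two lemmas handle large learning rates, and a third handles small ones.

**Lemma B.2** (Progress in one round). *If $\eta L\le1$, then $U_{r+1}+E_r\le U_r+\frac18S_r+\frac52\eta^2K^2\nu^2$.*

**Lemma B.3** (Movement within a round). *If $\eta L\le1$, then $S_r\le4E_r+4\eta^2K^2\nu^2$.*

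**Lemma B.4** (Drift for small learning rates). *If $\eta LK\le\frac12$, then $\mathbb E\|w^m_{r,k}-\hat w_{r,k}\|^2\le32\eta^2K^2\nu^2$ for all $m,r,k$.*

*Proof of Theorem B.1.* First let $\eta LK>\frac12$. Lemmas B.2 and B.3 give

$$U_{r+1}+\tfrac12E_r\le U_r+3\eta^2K^2\nu^2.$$

Summing over $r$ and applying Jensen's inequality,

$$\mathbb E\Phi(\bar w)-\Phi^\star\le\frac1{\eta KR}\sum_rE_r\le\frac{2B}{\eta KR}+6\eta K\nu^2.$$

Now let $\eta LK\le\frac12$. Here we follow the shadow-sequence argument of YZR. Put $\bar g=\frac1M\sum_m\nabla F_m(w^m_{r,k})$. Smoothness and convexity of each $F_m$ at $w^m_{r,k}$ give

$$F(\hat w_{r,k+1})-F(w^\star)\le\langle\bar g,\hat w_{r,k+1}-w^\star\rangle+L\|\hat w_{r,k+1}-\hat w_{r,k}\|^2+\frac LM\sum_m\|\hat w_{r,k}-w^m_{r,k}\|^2.$$

Apply Proposition A.3 with $n=M$ to $\bar z_{r,k}=\frac1M\sum_mz^m_{r,k}$. Using $\eta L\le\frac12$ and Lemma B.4, we obtain

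$$\mathbb E\tilde D_{r,k+1}(w^\star,\bar z_{r,k+1})+\eta\,\mathbb E\big[\Phi(\hat w_{r,k+1})-\Phi^\star\big]\le\mathbb E\tilde D_{r,k}(w^\star,\bar z_{r,k})+\frac{\eta^2\sigma^2}M+32\eta^3LK^2\nu^2.$$

Since $\bar z_{r,K}=\bar z_{r+1,0}$, this telescopes. By Jensen's inequality,

$$\mathbb E\Phi(\hat w)-\Phi^\star\le\frac B{\eta KR}+\frac{\eta\sigma^2}M+32\eta^2LK^2\nu^2.$$

The two cases prove the first claim. For the stated $\eta$, we have

$$\frac B{\eta KR}\le\frac{LB}{KR}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+Q,\qquad\frac{\eta\sigma^2}M\le\frac{\sigma\sqrt B}{\sqrt{MKR}},$$

$$\min\{1,\eta LK\}\,\eta K\nu^2\le\min\left\{\frac{B\nu^2}{RQ},\ \frac{LB^2\nu^2}{R^2Q^2}\right\}\le Q.$$

If $\nu=0$, the last term simply vanishes. The second claim follows. ∎

### B.2 Deferred Proofs of Lemmas B.2 and B.3

Smoothness and convexity give $F_m(w^+)-F_m(u)\le\langle\nabla F_m(w),w^+-u\rangle+\frac L2\|w^+-w\|^2$. Combine this with Proposition A.3 for $n=1$, use $\eta L\le1$, and telescope. For $0\le k\le K$ and any comparator $u\in\mathcal W$ determined by the history up to $z^m_{r,k}$,

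$$\mathbb E\tilde D_{r,K}(u,z^m_{r,K})+\eta\sum_{j=k+1}^K\mathbb E\big[\Phi_m(w^m_{r,j})-\Phi_m(u)\big]\le\mathbb E\tilde D_{r,k}(u,z^m_{r,k})+(K-k)\eta^2\sigma^2.\tag{7}$$

In both proofs we write $d^m_k=\|w^m_{r,k}-w^m_{r,K}\|$.

*Proof of Lemma B.2.* Let $t_m=\|w^m_{r,K}-\hat w_{r,K}\|$. Take $k=0$ and $u=w^\star$ in (7), and average over $m$. By Proposition A.2, the first term is at least $U_{r+1}+\frac1{2M}\sum_m\mathbb Et_m^2$. By (5),

$$\sum_m\big[\Phi_m(w^m_{r,j})-\Phi_m(w^\star)\big]=\sum_m\big[\Phi(w^m_{r,j})-\Phi^\star+\delta_m(w^m_{r,j})-\delta_m(\hat w_{r,K})\big],$$

and $\delta_m(w^m_{r,j})-\delta_m(\hat w_{r,K})\ge-\zeta(d^m_j+t_m)$. Therefore

$$U_{r+1}+E_r\le U_r+\eta^2K\sigma^2+\frac1{MK}\sum_{m,j}\mathbb E\Big[\eta K\zeta\,(d^m_j+t_m)-\tfrac12t_m^2\Big].$$

With $c=\eta K\zeta$, the inequalities $cd\le\frac18d^2+2c^2$ and $ct-\frac12t^2\le\frac12c^2$ complete the proof. ∎

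*Proof of Lemma B.3.* We use an earlier iterate as the comparator, an idea from last-iterate analysis (Shamir and Zhang, 2013). Fix $m$ and take $u=w^m_{r,k}$ in (7). The divergence on the right vanishes, and the one on the left is at least $\frac12(d^m_k)^2$. By (5) and $\Phi(w^m_{r,j})\ge\Phi^\star$,

$$\Phi_m(w^m_{r,k})-\Phi_m(w^m_{r,j})\le\Phi(w^m_{r,k})-\Phi^\star+\zeta(d^m_k+d^m_j).$$

Sum over $k\in[K]$ and use $\sum_{k<j}(d^m_k+d^m_j)=(K-1)\sum_kd^m_k$. This gives

$$\frac12\sum_k\mathbb E(d^m_k)^2\le\eta K\sum_k\mathbb E\big[\Phi(w^m_{r,k})-\Phi^\star\big]+\eta K\zeta\sum_k\mathbb Ed^m_k+\frac{\eta^2K^2\sigma^2}2.$$

Apply $\eta K\zeta d\le\frac14d^2+\eta^2K^2\zeta^2$, divide by $K$, and average over $m$. The result is

$$\tfrac14S_r\le E_r+\eta^2K^2\zeta^2+\tfrac12\eta^2K\sigma^2\le E_r+\eta^2K^2\nu^2.\qquad∎$$

### B.3 Deferred Proof of Lemma B.4

Condition on the start of round $r$. Define a noiseless path on the global loss by

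$$\tilde z_0=z_r,\qquad v_k=P_{\eta(rK+k)}(\tilde z_k),\qquad\tilde z_{k+1}=\tilde z_k-\eta\nabla F(v_k).$$

Let $e^m_j=g^m_{r,j}-\nabla F_m(w^m_{r,j})$ and $\beta^m_j=\nabla F_m(w^m_{r,j})-\nabla F(v_j)$. Then

$$z^m_{r,k}=\tilde z_k-\eta\sum_{j<k}e^m_j-\eta\sum_{j<k}\beta^m_j,\qquad\|\beta^m_j\|_*\le L\|w^m_{r,j}-v_j\|+\zeta.\tag{8}$$

Put $\Delta=\max_{m,\,0\le k\le K}\big(\mathbb E\|w^m_{r,k}-v_k\|^2\big)^{1/2}$ and $\theta=\eta\sqrt K\sigma+\eta K\zeta$. Proposition A.4 controls the effect of the first sum in (8), and Proposition A.1 controls that of the second. By Minkowski's inequality, $\Delta\le\theta+\eta LK\Delta$. Hence $\Delta\le2\theta$.

Now average (8) over $m$. The averaged errors are martingale differences with second moment at most $\sigma^2$. The same argument therefore gives

$$\big(\mathbb E\|\hat w_{r,k}-v_k\|^2\big)^{1/2}\le\theta+\eta LK\Delta\le2\theta.$$

Thus $\mathbb E\|w^m_{r,k}-\hat w_{r,k}\|^2\le16\theta^2\le32\eta^2K^2\nu^2$. ∎

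## C Proof of Theorem 4.2: Convergence of FedTrajAvg

### C.1 Main Theorem and Lemmas

**Theorem C.1** (Detailed version of Theorem 4.2). *Let Assumption 1 hold.*

*(i) For $0<\eta\le\frac1{6L}$, FedTrajAvg satisfies*

$$\mathbb E\Phi(x_R)-\Phi^\star\le\frac{6B}{\eta K^2R^2}+6\eta K^2R\nu^2.$$

*For $\eta=\min\big\{\frac1{6L},\frac{\sqrt B}{\nu K^2R^{3/2}}\big\}$, this is at most $\frac{36LB}{K^2R^2}+\frac{12\nu\sqrt B}{\sqrt R}$.*

*(ii) Run accelerated mini-batch with weights $\eta,2\eta,\dots,R\eta$, where $\eta=\min\big\{\frac1{2L},\frac{\sqrt{BMK}}{\sigma R^{3/2}}\big\}$. Its final point $x$ has expected error at most $\frac{4LB}{R^2}+\frac{4\sigma\sqrt B}{\sqrt{MKR}}$.*

Part (ii) is the known mini-batch rate. We include it to verify that it holds in every norm. The proof rests on two lemmas about the potential (4).

**Lemma C.2** (Local progress). *Let $G$ be convex and $L$-smooth on $\mathcal W$. Apply (3) to a fixed state $s$ with $x\in\mathcal W$ and $La^2\le A+a$. Suppose $g$ is the mean of $n$ independent vectors, each of variance at most $\sigma^2$ in the dual norm, and $\mathbb Eg=\nabla G(y)$. Then*

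$$\mathbb EV_G(s^+)\le V_G(s)+a^2\sigma^2/n.$$

**Lemma C.3** (Averaging pays for heterogeneity). *On every sample path of FedTrajAvg,*

$$V_F(s_{r+1})\le\frac1{MK}\sum_{m=1}^M\sum_{k=1}^KV_{F_m}(s^m_{r,k})+\frac{K\zeta^2}2\sum_{k=1}^Ka_{r,k}^2.$$

*Proof of Theorem C.1.* (i) We first check the weights. We have $A_{r,k}-A_r=\eta\big(rKk+\frac{k(k+1)}2\big)$. Averaging over $k$ gives

$$A_{r+1}-A_r\ge\eta K^2\Big(\frac r2+\frac16\Big)\ge\frac{\eta K^2(2r+1)}6.$$

Hence $A_r\ge\eta K^2r^2/6$, and

$$A_{r,k}\ge\eta\Big(\frac{r^2K^2}6+rKk+\frac{k^2}2\Big)\ge\frac{\eta(rK+k)^2}6\ge La_{r,k}^2.$$

Lemma C.2 therefore applies to every local step, with $G=F_m$ and $n=1$. It yields

$$\mathbb EV_{F_m}(s^m_{r,k})\le\mathbb EV_{F_m}(s_r)+\sigma^2\sum_{j=1}^Ka_{r,j}^2.$$

Since $\frac1M\sum_mV_{F_m}(s_r)=V_F(s_r)$, Lemma C.3 now gives

$$\mathbb EV_F(s_{r+1})\le\mathbb EV_F(s_r)+K\nu^2\sum_{k=1}^Ka_{r,k}^2.$$

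We have $V_F(s_0)\le B$ and $\sum_{r,k}a_{r,k}^2\le\eta^2(KR)^3$. Telescoping,

$$A_R\,\big(\mathbb E\Phi(x_R)-\Phi^\star\big)\le\mathbb EV_F(s_R)\le B+\eta^2K^4R^3\nu^2.$$

Divide by $A_R\ge\eta K^2R^2/6$ and substitute $\eta$.

(ii) After $r$ steps the total weight is $\eta r(r+1)/2\ge L(\eta r)^2$. So Lemma C.2 applies with $G=F$ and $n=MK$. Telescoping bounds the error by

$$\frac2{\eta R^2}\Big(B+\frac{\eta^2R^3\sigma^2}{MK}\Big).$$

Substituting $\eta$ completes the proof. ∎

Theorem 4.2 follows, because in each of its two cases the selected bound is at most $36\mathcal R$.

### C.2 Deferred Proof of Lemma C.2

Let $w=P_A(z)$ and $w^+=P_{A^+}(z^+)$, so that $x^+-y=\frac a{A^+}(w^+-w)$. Let $\ell(u)=G(y)+\langle\nabla G(y),u-y\rangle$, and note that $\ell\le G$ on $\mathcal W$. By smoothness and $La^2\le A^+$,

$$\begin{aligned}A^+G(x^+)&\le A\,\ell(x)+a\,\ell(w^+)+\frac{La^2}{2A^+}\|w^+-w\|^2\\&\le A\,G(x)+a\,G(w^\star)+a\langle\nabla G(y),w^+-w^\star\rangle+\tfrac12\|w^+-w\|^2.\end{aligned}$$

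Convexity gives $A^+\psi(x^+)\le A\psi(x)+a\psi(w^+)$. Thus the first summand of $V_G$ increases by at most

$$a\big(\langle\nabla G(y),w^+-w^\star\rangle+\psi(w^+)-\psi(w^\star)\big)+\tfrac12\|w^+-w\|^2.$$

Proposition A.3 with $\bar g=\nabla G(y)$ and $u=w^\star$ finishes the proof. The argument does not require $w^\star$ to minimize $G+\psi$. ∎

### C.3 Deferred Proof of Lemma C.3

Write $w^m_k=P_{A_{r,k}}(z^m_{r,k})$, $w=P_{A_{r+1}}(z_{r+1})$ and $d^m_k=\|w^m_k-w\|$.

The coefficients defining $x_{r+1}$ sum to one. Apply Jensen's inequality to the first summand of $V_F$, and Proposition A.2 with $n=MK$ to the second. This gives

$$V_F(s_{r+1})\le\frac1{MK}\sum_{m,k}V_F(s^m_{r,k})-\frac1{2MK}\sum_{m,k}(d^m_k)^2.\tag{9}$$

Unrolling (3) gives $A_{r,k}x^m_{r,k}=A_rx_r+\sum_{j\le k}a_{r,j}w^m_j$. Define $c_k\in\mathcal W$ by

$$A_{r,k}c_k=A_rx_r+\sum_{j\le k}a_{r,j}w.$$

The point $c_k$ does not depend on $m$. So by (5), for every $k\in[K]$,

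$$\frac1M\sum_m\big[V_F(s^m_{r,k})-V_{F_m}(s^m_{r,k})\big]=\frac{A_{r,k}}M\sum_m\big[\delta_m(c_k)-\delta_m(x^m_{r,k})\big]\le\frac\zeta M\sum_m\sum_{j=1}^Ka_{r,j}d^m_j.\tag{10}$$

Average (10) over $k$ and insert it into (9):

$$V_F(s_{r+1})\le\frac1{MK}\sum_{m,k}V_{F_m}(s^m_{r,k})+\frac1M\sum_{m,j}\Big[\zeta a_{r,j}d^m_j-\frac{(d^m_j)^2}{2K}\Big].$$

Each bracket is at most $K\zeta^2a_{r,j}^2/2$. ∎

## D Proof of Theorem 4.3: Lower Bound

### D.1 Main Theorem and Lemmas

**Theorem D.1** (Detailed version of Theorem 4.3). *Let $M\ge2$ and fix any algorithm. For each of the three quantities*

$$\text{(i) }\ \frac1{1920}\min\left\{\frac{LB}{R^2},\frac{\zeta\sqrt B}{\sqrt R}\right\},\qquad\text{(ii) }\ \frac{LB}{1920K^2R^2},\qquad\text{(iii) }\ \frac{\sigma\sqrt B}{4\sqrt{MKR}},$$

*some instance satisfying Assumption 1 forces at least that expected error. The instances for (i) and (ii) have exact gradients, and the instance for (iii) has linear sample losses.*

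The construction hides a path in a tree. We split a chain of terms by parity, as in Arjevani and Shamir (2015). We flatten each term near zero to handle randomized algorithms, as in Woodworth and Srebro (2016). The new ingredient is a geometry in which the whole chain is Lipschitz, while the range of $h$ does not depend on the branching factor. Our $h$ is of the dilated type introduced by Hoda et al. (2010).

Consider the complete $J$-ary tree of depth $N$, with root $\varnothing$. Write $v^-$ for the parent of a node $v$. For a leaf $b$, let $b_0=\varnothing,b_1,\dots,b_N=b$ be the path to it.

Vectors have one coordinate for each non-root node. By convention, $p_\varnothing=1$ for points $p$ and $u_\varnothing=0$ for directions $u$. Define

$$\mathcal W=\Big\{p\ge0:\ \sum_{c:\,c^-=v}p_c\le p_v\ \text{ for every non-leaf }v\Big\},\qquad\|u\|_T=\max_{\text{leaves }b}\ \sum_{i=1}^N|u_{b_{i-1}}-u_{b_i}|.$$

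Then $\|\cdot\|_T$ is a norm. The set $\mathcal W$ is a compact polytope, with interior point $p_v=(2J)^{-\mathrm{depth}(v)}$.

**Lemma D.2** (Geometry). *There is a Legendre function $h_T$ with domain $\mathcal W$ that is $1$-strongly convex with respect to $\|\cdot\|_T$. Its minimizer $p^0$ is interior, and $D_{h_T}(p,p^0)\le5N$ for all $p\in\mathcal W$.*

With $\rho=\sqrt{B/(5N)}$, we take

$$\|\cdot\|=\rho\|\cdot\|_T,\qquad h=\rho^2h_T,\qquad w_0=p^0,$$

and we let $\psi$ be $0$ on $\mathcal W$ and $+\infty$ elsewhere. Assumption 1(b) then holds for every $w^\star\in\mathcal W$.

Let $\tau=\frac1{4N}$ and $\varphi(q)=\int_{-\infty}^q\min\{1,(t/\tau-1)_+\}\,dt$. For a hidden leaf $b$, define the convex, nonnegative *links*

$$\Lambda_i(p)=\varphi(p_{b_{i-1}}-p_{b_i}),\qquad i\in[N].$$

**Lemma D.3** (Links).

- (a) *If all $|c_i|\le1$, the gradient of $\sum_ic_i\Lambda_i$ has dual norm at most $\sqrt{5N/B}$ and is $(20N^2/B)$-Lipschitz.*
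- (b) *All links vanish at some common point of $\mathcal W$. If $p\in\mathcal W$ and $p_b\le\tau$, then $\sum_i\Lambda_i(p)\ge\frac14$.*
- (c) *If $p\in\mathcal W$ and $p_{b_{j+1}}\le\tau$, then $\nabla\Lambda_i(p)=0$ for all $i\ge j+2$.*

We use two families of instances, indexed by $b$. Both have exact gradients and $J=8N(MKR+1)$.

- **Heterogeneous family.** Here $N=R+1$ and $F_m=\lambda\sum_{i\equiv m\ (\mathrm{mod}\ 2)}\Lambda_i$, with $\lambda=\min\big\{\zeta\sqrt{B/(5N)},\ LB/(20N^2)\big\}$.
- **Homogeneous family.** Here $N=KR+1$ and $F_m=\lambda\sum_i\Lambda_i$, with $\lambda=LB/(20N^2)$.

An output outside $\operatorname{dom}\psi$ has infinite error, so we may assume that outputs are feasible.

**Lemma D.4** (The leaf stays hidden). *In either family, if $b$ is a uniformly random leaf, the output $p$ satisfies $p_b\le\tau$ with probability at least $\frac12$.*

*Proof of Theorem D.1.* Both $F_m$ and $F_m-F$ have the form $\lambda\sum_ic_i\Lambda_i$ with $|c_i|\le1$, and $F_m=F$ in the homogeneous family. By Lemma D.3(a), both families satisfy Assumption 1.

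Since $M\ge2$, each link is held by at least a third of the clients. Thus $F\ge\frac\lambda3\sum_i\Lambda_i$, while $\Phi^\star=0$. By Lemmas D.3(b) and D.4, the expected error for random $b$ is at least $\frac12\cdot\frac\lambda3\cdot\frac14=\frac\lambda{24}$. The same bound therefore holds for some fixed $b$. Using $N\le2R$ in the first family and $N\le2KR$ in the second proves (i) and (ii).

For (iii) we use the standard two-point argument, and we may assume $\sigma>0$. Take $d=1$, $h(w)=w^2/2$ and $w_0=0$. Let $\psi$ encode the constraint $|w|\le\alpha:=\sqrt{2B}$. All clients have the sample loss $(\pm\epsilon+\sigma\xi)w$, with a common hidden sign, $\xi\sim\mathcal N(0,1)$ and $\epsilon=\sigma/(2\sqrt{MKR})$.

The two laws of the $MKR$ answers have KL divergence $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence the mean outputs $\mu_+$ and $\mu_-$ differ by at most $\alpha$. The two expected errors sum to

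$$\epsilon(\alpha+\mu_+)+\epsilon(\alpha-\mu_-)\ge\epsilon\alpha.$$

One of them is at least $\epsilon\alpha/2$, which proves (iii). ∎

Theorem 4.3 follows by taking the largest of the three quantities.

### D.2 Deferred Proof of Lemma D.2

Let $\omega(t)=t+(1-t)\log(1-t)$ on $[0,1]$, with $0\log0=0$. Then $0\le\omega(t)\le t$ and $\omega''(t)=1/(1-t)$. Define

$$H(p)=\sum_{v\ne\varnothing}p_{v^-}\,\omega\Big(\frac{p_v}{p_{v^-}}\Big),$$

where a term is zero if $p_{v^-}=0$. The function $H$ is continuous on $\mathcal W$. The coordinates at each depth sum to at most one, so $0\le H\le N$.

**Strong convexity.** At an interior point, differentiating twice gives

$$\nabla^2H(p)[u,u]=\sum_{v\ne\varnothing}\frac{\big(u_v-(p_v/p_{v^-})\,u_{v^-}\big)^2}{p_{v^-}-p_v}.$$

Fix any leaf $b$. Abbreviate $p_i=p_{b_i}$, $u_i=u_{b_i}$, $\pi_i=p_i/p_{i-1}\in(0,1)$ and $e_i=u_i-\pi_iu_{i-1}$. Keep only the terms on this path. Since $\sum_i(p_{i-1}-p_i)\le1$, the Cauchy–Schwarz inequality gives

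$$\nabla^2H(p)[u,u]\ge\Big(\sum_i|e_i|\Big)^2.$$

Also $\pi_i|u_{i-1}|\ge|u_i|-|e_i|$, so

$$|u_{i-1}-u_i|\le(1-\pi_i)|u_{i-1}|+|e_i|\le|u_{i-1}|-|u_i|+2|e_i|.$$

Summing over $i$, with $u_0=0$, gives $\sum_i|u_{i-1}-u_i|\le2\sum_i|e_i|$. The leaf was arbitrary, so $\nabla^2H(p)[u,u]\ge\frac14\|u\|_T^2$. By continuity, $4H$ is $1$-strongly convex on all of $\mathcal W$.

**Legendre property.** Let $\ell_1,\dots,\ell_I$ be the slacks of the inequalities defining $\mathcal W$. They are affine and take values in $[0,1]$ on $\mathcal W$. Set

$$h_T=4H+\frac1I\sum_{i=1}^I\ell_i\log\ell_i\ \text{ on }\mathcal W,\qquad h_T=+\infty\ \text{ elsewhere}.$$

This function is closed, $1$-strongly convex, and differentiable in the interior. At a boundary point some slack vanishes, so the derivative toward any interior point is $-\infty$. The subdifferential is therefore empty on the boundary.

A closed proper convex function with at most one subgradient at each point is essentially smooth (Rockafellar, 1970, Theorem 26.1). Hence $h_T$ is Legendre. Its minimizer $p^0$ is interior and has zero gradient. The added sum lies in $[-1,0]$, so

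$$D_{h_T}(p,p^0)=h_T(p)-h_T(p^0)\le4N+1\le5N.\qquad∎$$

### D.3 Deferred Proof of Lemma D.3

The derivative $\varphi'$ takes values in $[0,1]$, is $4N$-Lipschitz, and vanishes on $(-\infty,\tau]$. Also $\varphi(q)\ge q-2\tau$.

(a) For $G=\sum_ic_i\Lambda_i$, we have

$$\langle\nabla G(p),u\rangle=\sum_ic_i\,\varphi'(p_{b_{i-1}}-p_{b_i})\,(u_{b_{i-1}}-u_{b_i}).$$

Hence $|\langle\nabla G(p),u\rangle|\le\|u\|_T$ and $|\langle\nabla G(p)-\nabla G(p'),u\rangle|\le4N\|p-p'\|_T\|u\|_T$. Now substitute $\|\cdot\|_T=\|\cdot\|/\rho$.

(b) All links vanish at the indicator vector of the path to $b$. If $p_b\le\tau$, then $\sum_i\Lambda_i(p)\ge1-p_b-2N\tau\ge\frac14$.

(c) On $\mathcal W$, coordinates do not increase along a path. So for $i\ge j+2$, we have $p_{b_{i-1}}-p_{b_i}\le p_{b_{j+1}}\le\tau$. ∎

### D.4 Deferred Proof of Lemma D.4

Assign a *level* to each query in round $r\in\{0,\dots,R-1\}$ as follows.

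- In the heterogeneous family, every query of client $m$ has the level $j\in\{r,r+1\}$ with $j\equiv m\pmod2$.
- In the homogeneous family, the $k$-th query of each client has level $rK+k-1$.

In both families, the output has level $N-1$.

Consider a modified run in which a query of level $j$ is answered after deleting all links $i\ge j+2$. We claim that in this run, every point of level $j$ is a function of the seed and $b_j$ alone. This follows by induction on time.

- In the heterogeneous family, a client querying at level $j$ does not hold link $j+1$. Its answer is thus determined by the query and $b_j$. A point of level $j$ depends only on answers of level at most $j$.
- In the homogeneous family, an answer of level $j$ is determined by the query and $b_{j+1}$. A point of level $j$ depends only on answers of level at most $j-1$.

Given the seed and $b_j$, the node $b_{j+1}$ is uniform among the $J$ children of $b_j$. For any $p\in\mathcal W$, at most $4N$ of these children have a coordinate above $\tau$. So a point $p$ of level $j$ has $p_{b_{j+1}}>\tau$ with probability at most $4N/J$.

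There are $MKR+1$ points in total. By a union bound, with probability at least $\frac12$, every point of every level $j$ satisfies $p_{b_{j+1}}\le\tau$. On this event, Lemma D.3(c) shows that each modified answer equals the true answer. By induction the two runs coincide. In particular, the true output satisfies $p_{b_N}\le\tau$. ∎
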